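\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\sn}{sn}

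\title{The number of summations in exact formulas\\ for the $m$-th longest runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong's formulas for the $m$-th longest runs in a random sequence with $k$ letter
types and fixed composition are $2k$-fold sums. We prove lower bounds, linear in
$k$, on the number of summation indices in any formula that is a finite
combination of terminating sums of proper hypergeometric terms. Let $k\ge3$ and
fix the thresholds for the run lengths. The joint binomial moments of the numbers
of long runs, as a function of the composition and the orders of the moments,
need exactly $k-1$ indices. When runs are ranked within each letter type and the
thresholds are positive, the distribution needs at least $k-1$ indices as a
function of the composition and the ranks. When all runs are ranked together, it
needs at least $k-3$ for each fixed rank, provided that $k\ge4$ and the threshold
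$q$ is large in terms of $k$, or $q+1$ is a prime not less than $k-1$. For both
distributions $2k-1$ indices suffice. The lower bounds come from a general
criterion for sequences with rational generating functions.
\end{abstract}

\section{Introduction}\label{S:intro}

Tests based on runs are a standard way to look for structure in a sequence of
letters \citep{Mood1940,BK2002}, and for short sequences they require exact null
distributions. With two letter types these are often single or double sums of
binomial coefficients. With larger alphabets the known formulas are much longer.
\citet{Kong2006} wrote the distribution of the longest run for $k$ letter types as
a $2k$-fold sum, and \citet{Kong2017} did the same for the $m$-th longest runs
under two orderings of the run lengths. This means $8$ summation signs for DNA and
$40$ for proteins. The formulas have already been simplified once: for the first
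ordering the derivation produces $3k$ sums, of which $k$ are then evaluated. Kong
notes that steps of this kind can be automated by the Wilf--Zeilberger method. One
may therefore hope that further identities would bring the number of sums down to
a constant. The goal of this paper is to show that they cannot. For the first
ordering, for example, every hypergeometric formula valid for all compositions,
ranks and thresholds has at least $3$ summation signs for DNA and at least $19$
for proteins.

Multiple binomial sums have been studied as a class by \citet{GP2014} and
\citet{BLS2017}, but little is known about how many summations a given function
requires. In one free variable, the algorithms of Zeilberger and Petkov\v{s}ek
decide whether a single sum has a closed form \citep{AeqB}. \citet{Schneider2010}
finds representations of least nesting depth for \emph{indefinite} sums.
\citet{Nakano2026} uses differential Galois theory to show that certain
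specializations of a triple Lauricella series are not finite combinations of
ordinary hypergeometric series. \citet{HKM2025} bound from below the number of
variables needed to write a series as a diagonal; that is a different measure,
which can be large when the coefficients need no summation at all. We know of no
earlier family of definite hypergeometric sums for which the number of indices was
shown to be necessarily unbounded.

Our method compares two descriptions of the leading coefficients of the
recurrences that a function satisfies. One comes from the poles of its generating
function, and the other from a supposed $d$-fold sum. If the polar hypersurface is
flat in more than $d$ directions, in logarithmic coordinates, at a point whose
normal vector satisfies no rational linear relation, then the two descriptions are
incompatible. The model for this is the fact that an oscillatory integral needs at
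least as many integration variables as the corank of its caustic
\citep{Hormander1971}. For sums we must also allow for cancellation and for
factorials whose arguments are small or very large. We do so with a theorem of
\citet{Ginzburg1989} on $\D$-modules and an elementary estimate for linear forms.
Run statistics suit the method because each letter type contributes its own
summand to the denominator of the generating function, and so can contribute its
own flat direction.

The general criterion is Theorem~\ref{Th:crit}. Its applications,
Theorems~\ref{Th:B}, \ref{Th:N} and~\ref{Th:Q}, are collected in
Table~\ref{T:summary}. Kong's formulas consist of $k$ inclusion--exclusion sums
applied to a $k$-fold sum for the joint binomial moments $B$ of the numbers of
long runs. For $k\ge3$ we show that exactly one of the sums in $B$ can be removed.
For the two distributions $N$ and $Q$ themselves, a gap of about a factor two
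remains between our lower and upper bounds.

\begin{table}[ht]
\centering
\caption{Number of summation indices. Parameters that are not listed as variables
are fixed, and a formula may depend on them in any way.}\label{T:summary}
\smallskip
\begin{tabular}{l|l|l|c|c|c}
\hline\hline
 & variables & conditions & Kong & necessary & sufficient\\
\hline
$B$ & $\bn,\bj$ & $k\ge3$, all $q_i\ge0$ & $k$ & $k-1$ & $k-1$\\
$N$ & $\bn,\bm$ & $k\ge3$, all $q_i\ge1$ & $2k$ & $k-1$ & $2k-1$\\
$Q$ & $\bn$ & $k\ge4$, any $m$, and $q\ge q_0(k)$ & $2k$ & $k-3$ & $2k-1$\\
 & & or $q+1$ a prime $\ge k-1$ & & &\\
\hline
\end{tabular}
\end{table}

A run is a maximal block of equal letters. We consider all arrangements of $n_i$
letters of type $i$, for $i=1,\dots,k$. Given thresholds $q_i\ge0$, let $M_i$ be
the number of runs of type $i$ that are longer than $q_i$. As in \citet{Kong2017},
ranks start from $0$, so that the run of rank $m_i$ among those of type $i$ has
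length at most $q_i$ exactly when $M_i\le m_i$. Put
\begin{align*}
 N(\bn;\bq;\bm)&=\#\{\text{arrangements with }M_i\le m_i\text{ for all }i\},\\
 Q(\bn;q;m)&=\#\{\text{arrangements with }M_1+\dots+M_k\le m\}
   \qquad(q_1=\dots=q_k=q),\\
 B(\bn;\bq;\bj)&=\sum_{\text{arrangements}}\ \prod_{i=1}^k\binom{M_i}{j_i}.
\end{align*}
Division by the multinomial coefficient turns these into probabilities and
moments, and does not change the number of summations needed.

Bold letters are tuples, $\N=\{0,1,\dots\}$ and $\T^r=(\C^*)^r$. Products and
exponentials of tuples are taken coordinatewise. We write $[\,\cdot\,]$ for the
indicator of a condition, $[x^b]$ for coefficient extraction, and
$\binom ab=[x^b](1+x)^a$ for all integers $a,b$. Gradients and Hessians on $\T^r$
are always taken with respect to $\log z_1,\dots,\log z_r$.

Section~\ref{S:general} defines the class of formulas and proves the criterion.
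Sections~\ref{S:first} and~\ref{S:second} apply it to the two orderings; they use
only the definitions and the statement of Theorem~\ref{Th:crit}.

\section{A general lower bound for the number of summations}\label{S:general}

Call $\varphi:\Z\to\C$ a \emph{factor} if there are nonzero polynomials $A,A'$ with
\begin{equation}\label{E:factor}
 A(v)\varphi(v)=A'(v)\varphi(v-1)\qquad(v\in\Z).
\end{equation}
We fix one such recurrence for each factor. If $A'(v)/A(v)\sim cv^\epsilon$ as
$v\to\infty$, we call $c$ the \emph{constant} and $\epsilon$ the \emph{degree} of
the factor. Examples are $c^v$, $\Gamma(v+\beta)^{\pm1}$ and $1/(v+\beta)$, each
set to $0$ at its poles, as well as $[v\ge\beta]$ and $[v=0]$. The two indicators
have degree $0$. A \emph{term} is a function of an integer tuple $\bu$ of the form
\begin{equation}\label{E:term}
 T(\bu)=P(\bu)\prod_{a}\varphi_a(\ell_a(\bu)),
\end{equation}
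where $P$ is a polynomial, the $\varphi_a$ are finitely many factors, and the
$\ell_a$ are nonzero linear forms with integer coefficients.

\begin{definition}
The \emph{summation number} $\sn(f)$ of $f:\N^r\to\C$ is the least $d$ for which
there are terms $T_1,\dots,T_b$ on $\Z^r\times\Z^d$ and an integer $n_0\ge0$ such
that
\begin{equation}\label{E:formula}
 f(\bnu)=\sum_{\bp\in\Z^d}T_1(\bnu,\bp)+\dots+\sum_{\bp\in\Z^d}T_b(\bnu,\bp)
\end{equation}
whenever all $\nu_i\ge n_0$, each sum having finitely many nonzero summands.
\end{definition}

Terms include the proper hypergeometric terms of \citet{WZ1992}, and a binomial
coefficient with integer affine arguments is a sum of two terms. Indicators
account for linear limits of summation, including limits such as
$\lfloor (n-p)/q\rfloor$ with $q$ fixed, and for case distinctions by linear
inequalities. They also let us pad a sum with dummy indices. There is no bound on
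$b$ or on the number of factors. All indices are counted, so a product of $k$
single sums counts as a $k$-fold sum, as it does in the complexity estimates of
\citet{Kong2017}.

We next recall some facts about recurrences. On functions $f:\Z^r\to\C$ let $\nu_i$
act by multiplication and let $\bz^{\be}$ act by
$(\bz^{\be}f)(\bnu)=f(\bnu-\be)$. On the series $\sum f(\bnu)\bz^{\bnu}$ these
operations are $z_i\partial/\partial z_i$ and multiplication by $\bz^{\be}$. They
generate the ring $\D_r$ of algebraic differential operators on $\T^r$. The
\emph{symbol} of an operator is its part of highest degree in $\bnu$. Let
\[
 \Ch(f)\subset\{(\bnu;\bz)\in\C^r\times\T^r\}=T^*\T^r
\]
be the common zero set of the symbols of all operators that kill $f$. This is the
characteristic variety of the module $\D_rf$, that is, the support of $\gr\D_rf$
for any good filtration. Call $f$ \emph{regular} if $\D_rf$ is regular holonomic
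in the algebraic sense, which includes regularity at infinity. We use three known
facts. The first two are in \citet{Borel1987} and \citet{HTT2008}.

\begin{itemize}
\item[(D1)] $\Ch(f+f')\subset\Ch(f)\cup\Ch(f')$, and $\Ch(Lf)\subset\Ch(f)$ for
$L\in\D_r$.
\item[(D2)] Regular holonomic modules are closed under subquotients, external
products, and cohomology of direct and inverse images. Their characteristic
varieties are conic Lagrangian; in particular the form $\sum\nu_i\,dz_i/z_i$
vanishes on every holomorphic arc in such a variety.
\item[(D3)] (\citealp[Theorem A1.2]{Ginzburg1989}; see also
\citealp[Theorem 1.6]{Wu2022}.) Let $X$ be a smooth complex variety, $D$ a normal
crossing divisor, $\iota:U=X\setminus D\to X$ the inclusion, and $M$ a regular
holonomic $\D_U$-module. Let $\D_{X,D}$ be the sheaf of operators generated by
functions and vector fields tangent to $D$. If $\bar M\subset\iota_*M$ is a
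coherent $\D_{X,D}$-submodule with $\bar M|_U=M$, then for any good filtration the
support of $\gr\bar M$ is the closure of the characteristic variety of $M$ in the
logarithmic cotangent bundle $T^*(X,D)$.
\end{itemize}

\begin{lemma}\label{L:closure}
Products of regular functions are regular. If $f$ is regular and $L$ is an integer
linear map, then $f\circ L$ is regular.
\end{lemma}
\begin{proof}
If $f,f'$ are regular, then so is $f(\bnu)f'(\bnu')$, because it generates a
quotient of the external product. The constant function $1$ on $\Z$ is killed by
$z-1$ and is regular. A unimodular substitution corresponds to an automorphism of
the torus, so it preserves regularity. Setting $\nu_r=0$ is a $\D_{r-1}$-linear
map on $M=\D_rf$ that kills $\nu_rM$. Since $M/\nu_rM$ is a cohomology module of
the direct image of $M$ on $\T^{r-1}$, this operation also preserves regularity.
Now $f\circ L$ arises from $1\cdot f(\bnu')$ by substituting $\bnu'+L\bnu$ for
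$\bnu'$ and then setting $\bnu'=0$. A product is an external product composed with
the diagonal map.
\end{proof}

For a term \eqref{E:term}, let $c_a$ and $\epsilon_a$ be the constant and degree
of $\varphi_a$, and put $\ell_0=\sum_a\epsilon_a\ell_a$. The term is
\emph{balanced} if $\ell_0=0$. We identify an integer form $\ell$ with its vector
of coefficients $(l_1,l_2,\dots)$ and write
$\omega^\ell=(\omega^{l_1},\omega^{l_2},\dots)$. For a complex tuple $\bu$ define
\[
 \Omega_T(\bu)=\Bigl\{\prod_a\omega_a^{\ell_a}:\ \omega_a\in\C^*,\ \text{with }
 \omega_a=c_a^{-1}\ell_a(\bu)^{-\epsilon_a}\text{ whenever }\ell_a(\bu)\ne0\Bigr\}.
\]
Where no $\ell_a$ vanishes, this is the Horn parametrization \citep{Kapranov1991}.
The next lemma adapts familiar facts on hypergeometric modules \citep{LS1991} to
our setting.

\begin{lemma}\label{L:term}
A balanced term $T$ is regular, and $\bz\in\Omega_T(\bu)$ for every
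$(\bu;\bz)\in\Ch(T)$.
\end{lemma}
\begin{proof}
By (D1) and (D2) we may assume $P=1$. A factor of degree $0$ is regular. Indeed,
\eqref{E:factor} is then a polynomial in $z\,d/dz$ whose coefficients have degree
at most one in $z$, with leading coefficient a nonzero multiple of $1-cz$. Fuchs's
criterion therefore holds at $0$, $1/c$ and $\infty$.

Put $g(v)=\Gamma(v+\frac13)$, a nowhere vanishing factor of degree $1$. The
function $g(v)g(v')/\Gamma(v+v'+\frac23)$ is killed by
\[
 y_1+y_2-1\qquad\text{and}\qquad
 \frac{\partial}{\partial y_1}-\frac{\partial}{\partial y_2}
 -\frac1{3y_1}+\frac1{3y_2},\qquad\text{where }y_i=z_i^{-1}.
\]
These operators present the direct image of the regular rank one connection with
solution $(y_1y_2)^{1/3}$ on the line $y_1+y_2=1$. So this function is regular.
Multiplying it by a factor of degree $0$ shows that
$J(v,v')=g(v)g(v')/g(v+v')$ is regular. Since $g(v)g(-v)$ and its reciprocal are
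factors of degree $0$, the function $1/J(v,v')$ equals $J(-v,-v')$ times a regular
function, and is regular too. By Lemma~\ref{L:closure}, the class of $g(\ell)$
modulo regular functions with regular reciprocal is thus multiplicative in $\ell$.
As $\sum\epsilon_a\ell_a=0$, the product $\prod g(\ell_a)^{\epsilon_a}$ is
regular. Each $\varphi_ag^{-\epsilon_a}$ is a factor of degree $0$, so $T$ is
regular.

For each integer $e$, iterating \eqref{E:factor} gives polynomials with
\[
 A_{a,e}(v)\varphi_a(v)=A'_{a,e}(v)\varphi_a(v-e),\qquad
 A'_{a,e}(v)/A_{a,e}(v)\sim(c_av^{\epsilon_a})^e,\qquad A_{a,0}=A'_{a,0}=1 .
\]
Hence, for each integer tuple $\be$, the term $T$ is killed by
\[
 \prod_aA_{a,\ell_a(\be)}(\ell_a(\bu))
 -\prod_aA'_{a,\ell_a(\be)}(\ell_a(\bu))\,\bz^{\be}.
\]
The two products have equal degree because $T$ is balanced. Let
$(\bu;\bz)\in\Ch(T)$ and $I=\{a:\ell_a(\bu)=0\}$. Taking symbols gives
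\[
 \bz^{\be}=\prod_{a\notin I}\bigl(c_a\ell_a(\bu)^{\epsilon_a}\bigr)^{-\ell_a(\be)}
 \qquad\text{whenever }\ell_a(\be)=0\text{ for all }a\in I .
\]
These $\be$ are exactly the characters that are trivial on the subtorus
$\{\prod_{a\in I}\omega_a^{\ell_a}\}$, and a subtorus is the common kernel of the
characters trivial on it. Thus $\bz\in\Omega_T(\bu)$.
\end{proof}

The next lemma controls one summation. It is a special case of known estimates for
relative characteristic varieties \citep{Sabbah1987}, and we derive it from (D3).

\begin{lemma}\label{L:sum}
Let $f(\bnu,u)$ be regular on $\Z^r\times\Z$, with finite support in $u$ for each
$\bnu$.
\begin{itemize}
\item[(i)] The function $s(\bnu)=\sum_uf(\bnu,u)$ is regular. Each point of
$\Ch(s)$ is the limit of $(\bnu';\bz')$ along a sequence of points
$(\bnu',u';\bz',y')\in\Ch(f)$ with $y'\to1$.
\item[(ii)] For any function $\gamma:\Z\to\C$, each point of
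$\Ch(\sum_u\gamma(u)f(\bnu,u))$ is such a limit, with no condition on $y'$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $M=\D_{r+1}f$, and let $y$ be the shift in $u$. All elements of $M$ have
finite support in $u$, so $M$ has no $\C[y]$-torsion. Summation over $u$ is a
$\D_r$-linear map on $M$ that kills $(y-1)M$. Since $M/(y-1)M$ is a cohomology
module of the inverse image on $y=1$, the function $s$ is regular.

By (D2), $y$ is locally constant on the part of $\Ch(f)$ where $\bnu=0$ and
$u\ne0$. Let $\Sigma\subset\PP^1$ consist of $0$, $\infty$ and the finitely many
values of $y$ on that part. Put $X=\T^r\times\PP^1$, $D=\T^r\times\Sigma$ and
$U=X\setminus D$. By the absence of torsion, $M$ embeds in the global sections of
$\iota_*(M|_U)$. Filter $\bar M=\D_{X,D}f$ by the order of operators. By (D3) the
support $\Lambda$ of $\gr\bar M$ is the closure of $\Ch(f)|_U$ in $T^*(X,D)$.

We claim that $\Lambda$ meets $\bnu=0$ only in the zero section. Over $U$ this
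holds by the choice of $\Sigma$. Near a point of $\Sigma$ with local coordinate
$v$, write covectors as $\sum\nu_i\,dz_i/z_i+\eta\,dv/v$. A point of $\Lambda$
over $v=0$ is the center of a holomorphic arc whose other points lie in
$\Ch(f)|_U$. The displayed form vanishes on that arc, and $dv/v$ has a pole at its
center. Hence $\eta=0$ at the center, which proves the claim.

As $\Lambda$ is closed and conic, the claim shows that the projection
$\Lambda\to T^*\T^r\times\PP^1$ is finite. So $\gr\bar M$ is a coherent sheaf on
$T^*\T^r\times\PP^1$. Its support $Z$ consists of limits of $(\bnu';\bz',y')$ with
$(\bnu',u';\bz',y')\in\Ch(f)$.

For (i), give $M'=\D_r[y^{\pm1}]f$ the filtration induced from $\bar M$. Then
$\gr M'$ embeds in the sections of $\gr\bar M$ over $y\in\C^*$, so it is finitely
generated with support in $Z$. Since $\D_rs$ is a quotient of $M'/(y-1)M'$, we get
$\Ch(s)\times\{1\}\subset Z$.

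For (ii), the global sections of $\gr\bar M$ form a finitely generated
$\C[\bnu,\bz^{\pm1}]$-module, because $\PP^1$ is proper. Its support lies in the
projection of $Z$. With the induced filtration, $\gr\D_rf$ embeds in this module.
So the characteristic variety of $\D_rf$ lies in the projection of $Z$. The
weighted sum generates a quotient of $\D_rf$.
\end{proof}

For a term $T$ on $\Z^r\times\Z^d$, balanced or not, put
\[
 Y(\bnu)=\bigcup_{\bp\in\C^d}\Omega_T(\bnu,\bp)\subset\T^{r+d}.
\]
The essential point is that this set moves in a Lipschitz manner, uniformly in
$\bp$, as long as $\bnu$ avoids certain rational hyperplanes.

\begin{lemma}\label{L:lip}
Suppose the coordinates of $\bnu^0\in\C^r$ are linearly independent over $\QQ$.
Then $Y(\bnu^0)$ is a constructible set of dimension at most $d$. Moreover there
is a constant $C$ such that, for all $\bnu$ near $\bnu^0$ and all
$\by\in Y(\bnu)$, some $\by^0\in Y(\bnu^0)$ satisfies
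$|y^0_i/y_i-1|\le C|\bnu-\bnu^0|$ for all $i$.
\end{lemma}
\begin{proof}
Suppose that exactly the forms $\ell_a$ with $a\in I$ vanish at $(\bnu^0,\bp)$,
and let $e$ be their rank. Their $\bp$-parts also have rank $e$; otherwise a
rational combination of them would be a nonzero form in $\bnu$ alone that vanishes
at $\bnu^0$. So the $\bp$ with this $I$ lie in an affine space of dimension $d-e$.
For these $\bp$, the set $\Omega_T(\bnu^0,\bp)$ is the translate of a fixed
$e$-dimensional torus by a rational function of $\bp$. This proves the first
assertion.

For the second, add the forms $p_1,\dots,p_d$ to the list, with constant factors.
Given $\bu=(\bnu,\bp)$, go through the forms in nondecreasing order of
$|\ell_a(\bu)|$. Select a form if its $\bp$-part is independent of the $\bp$-parts
selected before. Exactly $d$ forms are selected. Let $\bu^0=(\bnu^0,\bp^0)$ be the
point at which they take the same values as at $\bu$. Every form can be written as
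\[
 \ell_a=\sum_b\gamma_b\ell_b+\lambda ,
\]
where $b$ runs over selected forms with $|\ell_b(\bu)|\le|\ell_a(\bu)|$, the
$\gamma_b$ are rational, and $\lambda$ is a rational form in $\bnu$ alone. Only
finitely many such identities occur as $\bu$ varies. We have
$\ell_a(\bu^0)-\ell_a(\bu)=\lambda(\bnu^0-\bnu)$, which is zero if $\lambda=0$. If
$\lambda\ne0$, then $\lambda(\bnu^0)\neq0$, and for $\bnu$ near $\bnu^0$
\[
 \tfrac12|\lambda(\bnu^0)|\le|\lambda(\bnu)|
 \le\Bigl(1+\sum_b|\gamma_b|\Bigr)|\ell_a(\bu)| .
\]
In both cases $\ell_a(\bu^0)=\ell_a(\bu)\bigl(1+O(|\bnu-\bnu^0|)\bigr)$, uniformly
in $\bp$. In particular the same forms vanish at $\bu$ and at $\bu^0$. Given
$\by=\prod\omega_a^{\ell_a}\in\Omega_T(\bu)$, keep the $\omega_a$ of the vanishing
forms and replace the others by their values at $\bu^0$. This gives $\by^0$.
\end{proof}

\begin{theorem}\label{Th:crit}
Let $f:\N^r\to\C$ have a rational generating function $G$. Let $H$ be holomorphic
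near $\bz^0\in\T^r$, with $H(\bz^0)=0$, and suppose that
\begin{itemize}
\item[(a)] the coordinates of $\bnu^0=\nabla H(\bz^0)$ are linearly independent
over $\QQ$;
\item[(b)] $G$ has a pole along the hypersurface $H=0$.
\end{itemize}
If the Hessian of $H$ at $\bz^0$ has a kernel of dimension $c$, then
$\sn(f)\ge c-1$.
\end{theorem}
\begin{proof}
Extend $f$ by zero to $\Z^r$. Let $V$ be a small connected neighborhood of $\bz^0$
in the smooth hypersurface $H=0$. Near a general point of $V$ we have $G=R/H^e$,
with $e\ge1$ and $R$ holomorphic and nonzero. Let an operator of order $o$ and
symbol $\sigma$ kill $f$. Applied to $G$ it gives zero, while its most singular
part is a nonzero multiple of $\sigma(\nabla H;\bz)R/H^{e+o}$. By continuity,
\begin{equation}\label{E:conormal}
 (\nabla H(\bz);\bz)\in\Ch(f)\qquad\text{for all }\bz\in V .
\end{equation}

Suppose that \eqref{E:formula} holds, and multiply each term by
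$\prod_i[\nu_i\ge n_0]$. The difference of the two sides is then killed by
$\prod_i\prod_{0\le l<n_0}(\nu_i-l)$, so its characteristic variety lies in
$\nu_1\cdots\nu_r=0$. The points \eqref{E:conormal} form a connected manifold. By
(D1) and (a), they all lie in $\Ch(s)$ for one of the sums
$s(\bnu)=\sum_{\bp}T(\bnu,\bp)$.

With $\ell_0$ and $g$ as above, the term
\[
 \tilde T(\bnu,u,\bp)=\frac{T(\bnu,\bp)}{g(\ell_0(\bnu,\bp))}\,
 [u-\ell_0(\bnu,\bp)=0]
\]
is balanced, and $s(\bnu)=\sum_ug(u)\sum_{\bp}\tilde T(\bnu,u,\bp)$. Apply
Lemma~\ref{L:sum}(i) to each of $p_1,\dots,p_d$ and Lemma~\ref{L:sum}(ii) to $u$.
For each $\bz\in V$, a diagonal argument gives a sequence of points
\[
 (\bnu',u',\bp';\bz',y_0',\by')\in\Ch(\tilde T)\qquad\text{with}\qquad
 \bnu'\to\nabla H(\bz),\quad\bz'\to\bz,\quad\by'\to\bone .
\]
Now apply Lemma~\ref{L:term} to $\tilde T$. Its two additional factors contribute
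only an element $\omega^{\ell_0}$ to the coordinates $(\bz',\by')$. Hence
$(\bz',\by')\in\omega^{\ell_0}Y(\bnu')$ for some $\omega\in\C^*$.

Let $W$ be the closure in $\T^{r+d}$ of $\bigcup_\omega\omega^{\ell_0}Y(\bnu^0)$.
It is an algebraic set, invariant under all $\omega^{\ell_0}$, and
$\dim W\le d+\dim\C\ell_0$. By Lemma~\ref{L:lip} and a passage to the limit,
\begin{equation}\label{E:dist}
 \operatorname{dist}\bigl((\bz,\bone),W\bigr)=O\bigl(|\nabla H(\bz)-\bnu^0|\bigr)
 \qquad(\bz\in V,\ \bz\to\bz^0).
\end{equation}

Let $K$ be the space of vectors $\kappa$ in the kernel of the Hessian with
$\sum\nu^0_i\kappa_i=0$. Then $\dim K\ge c-1$. For $\kappa\in K$ there is an arc
$\bz(\varepsilon)=\bz^0\exp(\varepsilon\kappa+O(\varepsilon^2))$ in $V$, and along
it $\nabla H=\bnu^0+O(\varepsilon^2)$. By \eqref{E:dist} and the invariance of
$W$, for every $\tau\in\C$ the set $W$ contains points
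\[
 (\bz^0,\bone)\exp\bigl(\varepsilon((\kappa,0)+\tau\ell_0)+O(\varepsilon^2)\bigr).
\]
So the tangent cone of $W$ at $(\bz^0,\bone)$ contains $(K\times0)+\C\ell_0$. This
sum is direct, because by (a) the space $K$ contains no nonzero integer vector. A
tangent cone of $W$ has dimension at most $\dim W$. Therefore $\dim K\le d$.
\end{proof}

Neither condition (a) nor the number $c$ is affected by an invertible monomial
change of coordinates on $\T^r$. We use this freely below.

\section{The first ordering: runs ranked within each letter type}\label{S:first}

Put $h_i=q_i+1$. We start from a standard generating function.

\begin{lemma}\label{L:gf}
The sum of $\prod_ix_i^{n_i}t_i^{M_i}$ over all words in $k$ letter types is
$1/H$, where
\begin{equation}\label{E:H}
 H=w_1+\dots+w_k-(k-1),\qquad w_i=\frac{1-x_i}{1-(1-t_i)x_i^{h_i}} .
\end{equation}
\end{lemma}
\begin{proof}
Words with no two equal adjacent letters, with weight $R_i$ for each letter of
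type $i$, have generating function $(1-\sum_iR_i/(1+R_i))^{-1}$
\citep[Example III.24]{FS2009}. Replace each letter by a run, that is, put
$R_i=(x_i-x_i^{h_i}+t_ix_i^{h_i})/(1-x_i)$. Then $1/(1+R_i)=w_i$.
\end{proof}

We first treat the binomial moments, for which the answer is exact.

\begin{theorem}\label{Th:B}
Let $k\ge3$ and fix $q_1,\dots,q_k\ge0$. The function
$(\bn,\bj)\mapsto B(\bn;\bq;\bj)$ has summation number exactly $k-1$. With
$a_i=n_i-h_ij_i$, it vanishes unless all $a_i\ge0$, in which case
\begin{equation}\label{E:B}
 B(\bn;\bq;\bj)=\sum_{\substack{a_i\le p_i\le a_i+j_i\\ 1\le i\le k-1}}
 \frac{p!}{p_1!\cdots p_{k-1}!}\binom{p+1}{j_k}\binom{p+a_k}{a_k}
 \prod_{i=1}^{k-1}\binom{p_i}{a_i}\binom{-p_i}{a_i+j_i-p_i},
\end{equation}
where $p=p_1+\dots+p_{k-1}$.
\end{theorem}
\begin{proof}
The generating function of $B$ in the variables $x_i,s_i$ is $1/H$ with
$t_i=1+s_i$. In the coordinates $x_i$ and $X_i=s_ix_i^{h_i}$ we have
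$w_i=(1-x_i)/(1+X_i)$, and $B$ is the coefficient of $\prod x_i^{a_i}X_i^{j_i}$.
Eq.~\eqref{E:B} follows from the expansion
\[
 \frac1H=\sum_{p\ge0}w_k^{-p-1}\Bigl(\sum_{i<k}(1-w_i)\Bigr)^p
\]
and the two coefficients
\[
 [x^aX^j]\Bigl(\frac{x+X}{1+X}\Bigr)^p=\binom pa\binom{-p}{a+j-p},\qquad
 [x^aX^j]\Bigl(\frac{1+X}{1-x}\Bigr)^{p+1}=\binom{p+1}j\binom{p+a}a .
\]
Thus $\sn(B)\le k-1$.

For the lower bound, the Hessian of $w=(1-x)/(1+X)$ is
\[
 \begin{pmatrix}
 -x/(1+X)& xX/(1+X)^2\\
 xX/(1+X)^2& -(1-x)X(1-X)/(1+X)^3
 \end{pmatrix},
\]
with determinant $xX(1-x-X)/(1+X)^4$. It is singular on the line $x+X=1$. On that
line
\[
 w=\frac X{1+X},\qquad \nabla w=(2w-1,\,-w^2).
\]
Choose $w_1,\dots,w_{k-1}$ algebraically independent over $\QQ$, and put
$w_k=k-1-\sum_{i<k}w_i$. Let $X_i=w_i/(1-w_i)$ and $x_i=1-X_i$. This point lies in
$\T^{2k}$ and on $H=0$. The Hessian of $H$ there consists of $k$ singular blocks,
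so $c\ge k$.

Suppose that $\sum_i\bigl(b_i(2w_i-1)-b_i'w_i^2\bigr)=0$ with rational
$b_i,b'_i$. This is a polynomial identity in $w_1,\dots,w_{k-1}$. Since $k\ge3$,
the coefficient of $w_1w_2$ gives $b'_k=0$, and then all $b'_i=0$. The linear
terms give $b_i=b_k$ for all $i$, and the constant term gives $(k-2)b_k=0$. So (a)
holds. Condition (b) is clear, and Theorem~\ref{Th:crit} gives $\sn(B)\ge k-1$.
\end{proof}

When all $q_i=0$, the variables $M_i$ count all runs. Taking $k=d+1$ gives a simple
example at every level.

\begin{corollary}
For every $d\ge2$, the joint binomial moments of the numbers of runs of $d+1$
letter types, as a function of $\bn$ and $\bj$, are given by a $d$-fold binomial
sum and by no formula \eqref{E:formula} with fewer indices.
\end{corollary}

For the distribution itself, the Hessian degenerates on a more complicated curve.
We need two lemmas.

\begin{lemma}\label{L:affine}
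Let $k\ge3$. If holomorphic functions $\psi_i$ satisfy $\sum_i\psi_i(w_i)=0$ on an
open piece of the hyperplane $\sum_iw_i=k-1$, then each $\psi_i$ is locally an
affine function.
\end{lemma}
\begin{proof}
Differentiating along the hyperplane gives $\psi_i'(w_i)=\psi_l'(w_l)$ for all
$i,l$. Any two of the coordinates vary independently, so these derivatives are
constant.
\end{proof}

\begin{lemma}\label{L:fold}
Let $q\ge1$, $h=q+1$ and $w=(1-x)/(1-x^h+X)$, and write
$\nabla w=(\alpha,\beta)$. There is an irreducible algebraic curve in $\T^2$ along
which $w$ is generically finite, the Hessian of $w$ is singular, and the functions
$1,w,\alpha,\beta$ are linearly independent over $\C$.
\end{lemma}
\begin{proof}
Let $S=1+x+\dots+x^q$. Then $X=(1-x)(1-Sw)/w$, so $(x,w)$ are coordinates wherever
$x\ne0,1$, $w\ne0$ and $Sw\ne1$. In these coordinates
\[
 \alpha=\frac{xw(hx^qw-1)}{1-x},\qquad \beta=Sw^2-w .
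\]
The Hessian is singular exactly where the Jacobian of $(\alpha,\beta)$ vanishes.
Using $(1-x)S'=S-hx^q$, we find
\[
 \frac{\partial(\alpha,\beta)}{\partial(x,w)}
 =\frac{w\bigl(2h^2x^qw^2-C(x)w+1\bigr)}{(1-x)^2},\qquad
 C(x)=(2-x)S+hx^q\bigl(h-(q-1)x\bigr).
\]
With $w=x^{-q}U$, the quadratic factor vanishes when $2h^2U^2-C(x)U+x^q=0$. As
$C(0)=2$, there is a holomorphic solution $U=h^{-2}+O(x)$. Take the irreducible
curve that contains this branch. For small $x\ne0$ the branch lies in the region
where $(x,w)$ are coordinates.

At $x=0$ the functions $w$, $\beta$ and $\alpha=x^{1-q}U(hU-1)/(1-x)$ have poles of
exact orders $q$, $2q$ and $q-1$. For $q\ge2$ these orders are distinct and
positive, which proves the independence. For $q=1$ it remains to see that $\alpha$
is not constant. Here $U(2U-1)=-\frac18+2(U-\frac14)^2$, so
$\alpha=-\frac18-\frac x8+O(x^2)$.
\end{proof}

\begin{theorem}\label{Th:N}
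Let $k\ge3$ and fix $q_1,\dots,q_k\ge1$. The function
$(\bn,\bm)\mapsto N(\bn;\bq;\bm)$ satisfies
\[
 k-1\le\sn(N)\le2k-1 .
\]
\end{theorem}
\begin{proof}
Inclusion--exclusion gives, for integers $M,m\ge0$,
\begin{equation}\label{E:sieve}
 [M\le m]=\sum_{j\ge0}(-1)^{j+m}\binom{j-1}m\binom Mj .
\end{equation}
Hence
\begin{equation}\label{E:NB}
 N(\bn;\bq;\bm)=\sum_{\bj\in\N^k}B(\bn;\bq;\bj)
 \prod_{i=1}^k(-1)^{j_i+m_i}\binom{j_i-1}{m_i},
\end{equation}
and the upper bound follows from Eq.~\eqref{E:B}.

The generating function of $N$ is $1/(H\prod_i(1-t_i))$, so (b) holds. Use the
coordinates $x_i$ and $X_i=t_ix_i^{h_i}$, and let $(x_i,X_i)$ lie on the curve of
Lemma~\ref{L:fold} for $q_i$. The function $w_i$ is not constant on this curve. So
every value outside a finite set is taken at a smooth point of the curve where
$w_i$ is a holomorphic function of $(x_i,X_i)$ and a local coordinate on the
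curve. Choose such values with sum $k-1$. We obtain a family of points on $H=0$,
parametrized by a small ball in the hyperplane $\sum w_i=k-1$. At each of them
$c\ge k$.

Suppose that $\sum_i(b_i\alpha_i+b'_i\beta_i)$ vanishes on the whole ball. By
Lemma~\ref{L:affine}, each $b_i\alpha_i+b'_i\beta_i$ is an affine function of $w_i$
on a piece of the $i$-th curve, hence on all of it. Lemma~\ref{L:fold} then gives
$b_i=b'_i=0$. Thus each nontrivial rational relation holds only on a proper
analytic subset of the ball. Countably many such subsets cannot cover the ball, so
(a) holds at some point. Theorem~\ref{Th:crit} gives the lower bound.
\end{proof}

These are bounds on the form of a formula, and they do not imply that evaluation
takes time exponential in $k$. In Eqs.~\eqref{E:B} and~\eqref{E:NB} the letter
types interact only through $p$. So $N$ can be computed in time polynomial in
$\sum n_i$ and $k$ by multiplying $k-1$ polynomials in one variable, as in the
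Laguerre series method of \citet{Taylor2014}.

\section{The second ordering: runs ranked over all letter types}\label{S:second}

Now all thresholds equal $q$, and $h=q+1$. We fix $m$ as well, so that $\bn$ is
the only variable. A lower bound in this setting also applies to formulas that are
valid for all $m$. Each letter type now has a single coordinate, and the relevant
function is
\[
 w(x)=\frac{1-x}{1-x^h}=\frac1{S(x)},\qquad S(x)=1+x+\dots+x^q .
\]
With $\theta=x\,d/dx$ and $X=x^h$, we have $\theta^2w=-E/(1-X)^3$, where
\begin{align}
 E(x)&=x(1-X)^2+2hxX(1-X)-h^2(1-x)X(1+X)\label{E:E1}\\
     &=x\Delta(X)-h^2X(1+X),\qquad \Delta(X)=1+(h^2+2h-2)X+q^2X^2 .\label{E:E2}
\end{align}
Call the roots $\xi\ne0,1$ of $E$ \emph{inflections}. By Eq.~\eqref{E:E1} they
satisfy $\xi^h\ne1$. Since there are only finitely many inflections, condition (a)
becomes an arithmetic question. Let $\rho(q)$ be the dimension over $\QQ$ of the
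span of the numbers $\theta w(\xi)$, where $\xi$ runs over the inflections.

\begin{lemma}\label{L:rho}
If $q+1$ is an odd prime, then $\rho(q)\ge q$. Moreover $\rho(q)\to\infty$ as
$q\to\infty$.
\end{lemma}
\begin{proof}
Let $\xi$ be an inflection and $X=\xi^h$. Since $\Delta(0)$ and $\Delta(-1)$ are
nonzero, Eq.~\eqref{E:E2} shows that $\Delta(X)\ne0$. Solving it for $\xi$ and
substituting in $\theta w=-x/(1-X)+h(1-x)X/(1-X)^2$ gives
\begin{equation}\label{E:value}
 \xi=\frac{h^2X(1+X)}{\Delta(X)},\qquad \theta w(\xi)=-\frac{hqX}{\Delta(X)} .
\end{equation}
So $\theta w$ takes any given value at no more than two inflections, and $\xi$ has
degree at most two over $\QQ(\theta w(\xi))$.

Let $h$ be an odd prime and put $x=1+v$. Then $X-1=v^h+hR$ with $R\in v\Z[v]$.
Eq.~\eqref{E:E1} shows that $E$ vanishes at $v=0$ and that
\[
 E\equiv(1+v)\,v^h\bigl(v^h-2h(X-R)\bigr)\pmod{h^2}.
\]
Thus the coefficient of $v^i$ has $h$-adic valuation at least $2$ for $0<i<h$,
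exactly $1$ for $i=h$, at least $1$ for $h<i<2h$, and $0$ for $i=2h$. The Newton
polygon therefore has an edge from $(h,1)$ to $(2h,0)$. This edge gives an
irreducible factor of $E$ of degree $h$ over the $h$-adic numbers, whose roots are
inflections. A transitive group of prime degree contains a full cycle, so some
automorphism $\sigma$ of the splitting field of $E$ permutes these $h$ roots
cyclically. The corresponding values of $\theta w$ are not all equal, since
$h\ge3$. On their rational span we thus have $\sigma^h=1$ and $\sigma\ne1$. The
$h$-th cyclotomic polynomial is irreducible, so the span has dimension at least
$h-1=q$.

For the second assertion, suppose that $\rho(q)\le\rho$. The Galois group of $E$
acts on the span through a finite group of rational matrices of size at most
$\rho$. By Minkowski's theorem, the order of this group is at most some
$C=C(\rho)$. So each $\theta w(\xi)$ has degree at most $C$, and every irreducible
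factor of $E$ in $\Z[x]$ has degree at most $2C$. By Eq.~\eqref{E:E2}, $E$ has
degree $2h+1$, a simple root at $0$, and five nonzero coefficients. Its nonzero
roots therefore have multiplicity at most four, and it has at least $h/(4C)$
distinct irreducible factors of positive degree. Only a finite number
$C'=C'(\rho)$ of integer polynomials have degree at most $2C$ and Mahler measure
at most $2$. The Mahler measure is multiplicative, is at least $1$ for nonzero
integer polynomials, and is at most the sum of the absolute values of the
coefficients. For $E$ that sum is $4h^2$. Hence $2^{h/(4C)-C'}\le4h^2$, which
bounds $h$ in terms of $\rho$.
\end{proof}

\begin{theorem}\label{Th:Q}
For each $k\ge4$ there is an integer $q_0(k)$ with the following property. Suppose
that $q\ge q_0(k)$, or that $q+1$ is a prime not less than $k-1$. Then for every
fixed $m\ge0$ the function $\bn\mapsto Q(\bn;q;m)$ satisfies
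\[
 k-3\le\sn(Q)\le2k-1 .
\]
\end{theorem}
\begin{proof}
Eq.~\eqref{E:sieve} and Vandermonde's identity give
\[
 Q(\bn;q;m)=\sum_{\bj\in\N^k}(-1)^{j+m}\binom{j-1}mB(\bn;q\bone;\bj),
 \qquad j=j_1+\dots+j_k ,
\]
and the upper bound follows from Eq.~\eqref{E:B}.

For the lower bound we apply Theorem~\ref{Th:crit} to
$H_0=\sum_iw(x_i)-(k-1)$. By Lemma~\ref{L:rho} we may assume $h\ge3$ and
$\rho(q)\ge k-2$. Choose inflections $x_1,\dots,x_{k-2}$ at which the values of
$\theta w$ are linearly independent over $\QQ$. Put
$b=k-1-\sum_{i\le k-2}w(x_i)$ and $\zeta=\exp(2\pi\sqrt{-1}/h)$. The function $w$
has simple poles at $\zeta$ and $\bar\zeta$. So for large complex $\tau$ there are
points $x_{k-1}$ near $\zeta$ and $x_k$ near $\bar\zeta$, holomorphic in $\tau$,
with $w(x_{k-1})=\tau$ and $w(x_k)=b-\tau$. Then $H_0=0$, and the Hessian of $H_0$
is diagonal with at least $k-2$ zeros on the diagonal.

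Since $\theta w=-w^2\theta S$ and $\theta S(\zeta)=h/(\zeta-1)$, we have
\[
 \theta w(x_{k-1})\sim-\frac{h\tau^2}{\zeta-1},\qquad
 \theta w(x_k)\sim-\frac{h\tau^2}{\bar\zeta-1}\qquad(\tau\to\infty).
\]
The ratio of the two constants is $-\bar\zeta$, which is not real. Hence no
nontrivial rational combination of $\theta w(x_1),\dots,\theta w(x_k)$ vanishes
identically in $\tau$. Condition (a) therefore holds for all large $\tau$ outside
a countable set. Fix such a $\tau$.

It remains to check (b). With all $t_i=t$, Eq.~\eqref{E:H} expands as
\[
 H=H_0-t\sum_i\psi(x_i)+O(t^2),\qquad \psi(x)=\frac{x^h}{(1-x)S(x)^2},
\]
and all coefficients are holomorphic at our point. The generating function of $Q$
is
\[
 \sum_{l=0}^m[t^l]\frac1H=\frac{\bigl(\sum_i\psi(x_i)\bigr)^m}{H_0^{m+1}}
 +\frac{R}{H_0^m},
\]
with $R$ holomorphic there. By (a), each $w(x_i)$ is a local coordinate. If
$\sum_i\psi(x_i)$ vanished identically on $H_0=0$ near our point, then $\psi$
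would be an affine function of $w$ by Lemma~\ref{L:affine}. This is impossible,
because $\psi$ has a pole at $x=1$ and $w$ does not. So (b) holds, and
Theorem~\ref{Th:crit} gives $\sn(Q)\ge k-3$.
\end{proof}

The case $m=0$ is the longest run, and it gives a statement about the formula of
\citet{Kong2006}.

\begin{corollary}
Let $k\ge4$. Suppose that for every $q$ the number of arrangements with longest
run at most $q$ is given, as a function of $\bn$, by a formula \eqref{E:formula}
with $d$ indices. Then $d\ge k-3$.
\end{corollary}

The proof of Theorem~\ref{Th:Q} needs $q$ to grow with $k$, since there are fewer
than $2h$ inflections. It gives no growing bound when $q$ and $m$ are both fixed.
In particular, we do not know whether the summation number is unbounded for $q=1$
and $m=0$, where $Q$ counts the arrangements with no two equal adjacent letters.

\end{document}
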